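\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{de}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}

\title[Imitating signals by geometry]{Imitating signals by geometry: dense orbits and sharp matching rates for Gaussian functional currents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Diffeomorphic transport moves a functional shape without creating new signal values. This paper determines how well the functional current norm of Charon and Trouv\'e detects that constraint. We take real signals, Gaussian kernels on geometry and signal, and a template made of a compact connected oriented smooth $d$-submanifold of $\R^n$ with a smooth signal. We prove that its orbit is dense in the whole Hilbert space of functional currents if and only if $2\le d\le n-1$ and the signal is not constant.

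In that case we estimate the best residual allowed by a deformation of length $R\to\infty$, measured in a $C^p$ norm ($p\ge1$) or a Sobolev norm $H^s$ ($s>n/2+1$). For every compactly supported target it is $O((\log R/R)^{1/4})$. This is sharp whenever the underlying geometry cannot be approached as an ordinary current. Suppose next that the target has the same support as the template, and a bounded signal leaving the template's range on a set of positive measure. The residual is then $e^{-\Theta(R\log R)}$ in codimension at least two, $e^{-\Theta(R)}$ for ellipsoids, and between the two for other hypersurfaces. Finally, imitating a shift of the signal by a large constant $b$ takes length $\Theta(b^2\log b)$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Registration in computational anatomy rests on a group of deformations equipped with a cost, usually that of the LDDMM model \cite{Beg,Younes}, and on an attachment term comparing the deformed template with the data. For curves and surfaces, kernel norms on currents are a standard attachment \cite{VG}. Charon and Trouv\'e \cite{CT} extended them to \emph{functional shapes}, that is, submanifolds carrying a signal. They bounded the new distance by the $L^1$ distance between signals and by the size of a small deformation \cite[Propositions 3 and 4]{CT}. They then used it, with Gaussian kernels, in a registration that carries the signal values along unchanged. It is natural to hope for a converse to these bounds. At the very least, a template with values in $[0,1]$ should stay at a definite distance from a given target with values in $[5,6]$, however it is deformed.

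Several weaknesses of kernel attachments are already documented. An example in \cite[\S4.2]{CT} shows that the norm is not equivalent to an $L^p$ norm on a fixed support. Thin structures cancel in the norm of currents, which was a motivation for varifolds \cite[\S2.2]{CTvar}. Spreading the signal values far apart can make the norm of a functional varifold small \cite[\S9.1]{CCT}. In these examples, features that are present become invisible. We are concerned with the opposite effect, in which a deformation makes the norm see signal values that are absent. Later models add an explicit variation of the signal because transport alone does not produce one \cite{CCT,CCTmeta}. We know of no earlier density theorem for these orbits, nor of a sharp estimate of the residual in terms of the deformation cost.

The aim of this paper is to show that the hoped-for converse fails and to find the estimates that replace it. We work with real signals, Gaussian kernels of arbitrary widths, and a compact connected oriented smooth template of dimension $d$ in $\R^n$ with a smooth signal. \emph{Its orbit is dense in the whole Hilbert space exactly when $2\le d\le n-1$ and the signal is not constant} (Theorem \ref{th:dense}). For instance, a sphere of $\R^3$ colored by its height can be deformed, inside an arbitrarily small ball, so as to come arbitrarily close to a torus with constant signal $100$.

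Under the same conditions, we obtain the following orders for the best residual at deformation length $R\to\infty$ (Theorems \ref{th:general} and \ref{th:signal}). Length is measured in any $C^p$ norm with $p\ge1$. ``New values'' means a bounded signal that leaves the template's range on a set of positive measure.
\begin{center}
\begin{tabular}{ll}
compactly supported target & best residual\\ \hline
arbitrary & $O((\log R/R)^{1/4})$\\
geometry not approachable as an ordinary current & $\Theta((\log R/R)^{1/4})$\\
same support, new values, ellipsoid ($d=n-1$) & $\exp(-\Theta(R))$\\
same support, new values, $d\le n-2$ & $\exp(-\Theta(R\log R))$
\end{tabular}
\end{center}
For other hypersurfaces with new values, we only place the residual between the last two orders. We also show that imitating a shift of the signal by a large constant $b$ takes a length of order $b^2\log b$ (Theorem \ref{th:shift}).

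The construction combines three ideas that come from elsewhere. First, small fast loops leave a finite contribution in the limit. This is the area anomaly of rough paths \cite{Lyons}, and it is close in spirit to convex integration \cite{Gromov}; see also \cite{MP} for the approximation of ordinary closed currents by solenoids. Here the loops are correlated with the signal and produce derivatives in the signal variable. Second, a shear can be conjugated to a tiny one by a squeezing of logarithmic cost. This is the usual mechanism behind distortion in groups \cite{CF}, and Jerrard and Maor \cite{JM} use squeezing to bound geodesic distances. Third, functions in a Gaussian reproducing kernel Hilbert space (RKHS) are recovered superexponentially fast by polynomial interpolation; see \cite{KS,KO} and the references there.

Section \ref{sec:setting} fixes the setting and treats the orbits that are not dense. Section \ref{sec:constr} contains the geometric construction, which does not depend on the kernels. The theorems are stated and proved in section \ref{sec:rates}, and section \ref{sec:lddmm} translates them to LDDMM. The facts we need on Gaussian kernels are collected in appendix \ref{app}.

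\section{Functional currents and the matching residual}
\label{sec:setting}
\subsection{A short reminder}
A functional $d$-form is a map $\omega:\R^n\times\R\to\Lambda^d(\R^n)^*$, with variables $z=(x,m)$. A functional current, or fcurrent, is a continuous linear form on the continuous functional forms vanishing at infinity. Equivalently, it is a finite $\Lambda^d\R^n$-valued measure on $\R^{n+1}$, whose total variation we call its mass. An oriented submanifold $Y$ of finite volume with a measurable signal $g$ gives the fcurrent
\[
C_{(Y,g)}(\omega)=\int_Y\omega_{(y,g(y))},
\]
and diffeomorphisms act by $\phi_*C_{(Y,g)}=C_{(\phi(Y),g\circ\phi^{-1})}$. Testing an fcurrent $T$ on forms independent of $m$ defines its \emph{underlying current} $\overline T$. For $T=C_{(Y,g)}$ it is the ordinary current $C_Y$.

We use the Gaussian kernels of the experiments in \cite{CT}. Rescaling $x$ and $m$ only affects constants in what follows, so we take
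\[
K_g(x,x')=e^{-|x-x'|^2/2}\,\mathrm{Id},\qquad K_f(m,m')=e^{-(m-m')^2/2}.
\]
Their RKHS are $W_g$ and $W_f$, and fcurrents are compared in the dual $W'$ of $W=W_g\otimes W_f$. Translations in $x$ and $m$ are isometries of these spaces. For $h\in W_f$ and $\eta\in W_g$, the form $h\eta:(x,m)\mapsto h(m)\eta_x$ has norm $\|h\|_{W_f}\|\eta\|_{W_g}$.

It will help to regard $\omega$ as a $d$-form on $\R^{n+1}$ with no term in $\dd m$. Its exterior derivative is $\dd\omega=\dd_x\omega+\dd m\wedge\partial_m\omega$. We write $e_1,\dots,e_n$ for the basis of $\R^n$ and $e_0$ for the unit vector of the signal axis. Thus
\begin{equation}\label{eq:dm}
\dd\omega(e_0\wedge v)=\partial_m\omega(v),\qquad v\in\Lambda^d\R^n.
\end{equation}

\subsection{The residual and three obstructions}
Throughout, $X\subset\R^n$ is a compact connected oriented smooth submanifold of dimension $d\ge1$, possibly with boundary, and $f:X\to\R$ is smooth. We put $S=C_{(X,f)}$ and $I=f(X)$, a compact interval.

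Fix an integer $p\ge1$ and let $|v|_{p,\infty}=\sum_{|\alpha|\le p}\|\partial^\alpha v\|_\infty$. As in \cite{CT}, $\chi^p$ is the space $L^1([0,1],C_0^p(\R^n,\R^n))$. The \emph{length} of $u\in\chi^p$ is $\|u\|_{\chi^p}=\int_0^1|u_t|_{p,\infty}dt$, and $\phi^u$ is its flow at time $1$.

\begin{de}
The orbit of $S$ is $\{\phi^u_*S:u\in\chi^p\}$. The residual of a target $T\in W'$ at length $R$ is
\[
\cE_T(R)=\inf\big\{\|\phi^u_*S-T\|_{W'}:\ \|u\|_{\chi^p}\le R\big\}.
\]
\end{de}

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $n$, $p$, the template, the ball $B$ chosen below and a fixed target. They never depend on the parameters $R,N,A,b$.

If $\|u\|_{\chi^1}\le R$, Gronwall's lemma shows that $\phi^u$ and its inverse are $e^R$-Lipschitz. Hence
\begin{equation}\label{eq:mass}
\phi^u_*S\ \text{ is supported in }\R^n\times I\text{ and has mass at most }e^{dR}\,\mathrm{Vol}(X).
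\end{equation}

\begin{prop}\label{prop:obstr}
If $f$ is constant, or $d=n$, or $d=1$, the orbit of $S$ is not dense in $W'$.
\end{prop}
\begin{proof}
It suffices to find $\omega\in W\setminus\{0\}$ such that $\phi_*S(\omega)$ is bounded independently of $\phi$. If $f$ is constant, take $\omega=h\eta$ with $h$ vanishing at that constant. Otherwise let $\gamma(z)=e^{-|z|^2/2}$. If $d=n$, take $\omega=\gamma\,\dd x_1\wedge\dots\wedge\dd x_n$, so that $|\phi_*S(\omega)|\le(2\pi)^{n/2}$. If $d=1$, take $\omega=\dd_x\gamma$. Then
\[
\phi_*S(\omega)=\int_X\dd\big(\gamma(\phi,f)\big)-\int_X\partial_m\gamma(\phi,f)\,\dd f,
\]
which is at most $2+\int_X|\dd f|$ in absolute value.
\end{proof}

In the remaining case, which includes a surface of $\R^3$ with a non-constant signal, we have
\begin{equation}\tag{H}
2\le d\le n-1\quad\text{and}\quad f\text{ is not constant.}
\end{equation}
We then fix an open ball $B$, as small as we like, centered at an interior point of $X$ where $\dd f\ne0$. We shrink it so that it misses $\partial X$. \emph{All the vector fields that we construct on the template are supported in $B$.}

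\section{Producing signal variations by deformation}
\label{sec:constr}
In this section we assume (H). We also assume $p\ge3$, which is harmless because the length increases with $p$. We begin with a flat model. Let $P=\R^d\times\{0\}\subset\R^n$ carry the signal $x_2$, let $D=[-1,1]^d\times\{0\}$, and write $x'=(x_1,\dots,x_d)$. For a smooth map $F:D\to\R^n$, set
\[
[F](\omega)=\int_D\omega_{(F(x),x_2)}(\partial_1F\wedge\dots\wedge\partial_dF)\,dx'.
\]
If $F_0=F_1$ on $\partial D$, Stokes' formula applied to $H(t,x)=((1-t)F_0(x)+tF_1(x),x_2)$ gives
\begin{equation}\label{eq:homot}
([F_1]-[F_0])(\omega)=\int_0^1\!\!\int_D\dd\omega_{H}(\partial_tH\wedge\partial_1H\wedge\dots\wedge\partial_dH)\,dx'dt.
\end{equation}

\subsection{Shears of logarithmic length}
\begin{de}
A shear of size $A$ is a map $x\mapsto x+a(x)e_i$ of $\R^n$, where $a$ is smooth, does not depend on $x_i$, vanishes on $P\setminus D$, and satisfies $|a|\le1$ and $|a|_{p,\infty}\le A$. We call $a$ its profile and $e_i$ its direction.
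\end{de}

\begin{lem}\label{lem:shear}
Let $A\ge2$ and let $F$ be a composition of at most $k$ shears of size $A$. There is $u$, supported in $(-k-3,k+3)^n$, such that $\phi^u=F$ on $P$ and $\|u\|_{\chi^p}\le C_k\log A$.
\end{lem}
\begin{proof}
Let $\theta$ be a smooth function supported in $(-k-3,k+3)^n$ and equal to $1$ on $[-k-2,k+2]^n$. For each shear in turn, follow the three fields
\[
-\theta\,x_ie_i,\qquad A^{-1}\theta\,a\,e_i,\qquad \theta\,x_ie_i,
\]
for times $\log A$, $1$ and $\log A$ respectively. The total length is at most $C_k\log A$, and it is unchanged when time is rescaled to $[0,1]$.

A point starting in $D$ stays in the region where $\theta=1$. During one group of three steps, its $i$-th coordinate goes from $x_i$ to $x_i/A$, then to $(x_i+a(x))/A$, then to $x_i+a(x)$. If instead $x\in P\setminus D$, then $a$ vanishes on the whole line $x+\R e_i$. The second step does nothing and the third undoes the first, so $x$ returns to its place.
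\end{proof}

\subsection{Coils}
Fix a smooth $\psi:\R\to[0,1]$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Write $\Psi(y)=\prod_i\psi(y_i)$ in any number of variables, and let $Z=[\frac14,\frac12]^{n+1}$.

For $A\ge2$, a family $(q_j,\mu_j)_{j\le J}$ of points of $Z$ is \emph{$A$-separated} if $J\le A$ and any two of the $q_j\in\R^n$ differ by at least $1/A$ in every coordinate. To such a family we attach
\[
s_j=(q_{j,1},\mu_j,q_{j,3},\dots,q_{j,d},0,\dots,0)\in D,\qquad
\zeta_j(x_1)=\psi\big(2A(x_1-q_{j,1})\big).
\]
The signal at $s_j$ is $\mu_j$. The $\zeta_j$ have disjoint supports, and $\zeta_j=1$ where $|x_1-q_{j,1}|\le1/(4A)$.

We call \emph{type} the index $i=2$ and, when $n\ge d+2$, also the index $i=n-1$. For a type $i$ we put
\[
\Xi_i=e_i\wedge e_n\wedge(e_2+e_0)\wedge e_3\wedge\dots\wedge e_d\ \in\Lambda^{d+1}\R^{n+1}.
\]
The next lemma winds the level sets of the signal very fast near each $s_j$.

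\begin{lem}\label{lem:coil}
Consider an $A$-separated family, types $i_j$, real numbers $w_j$, and $0<\rho\le1/(4A)$. There is a composition $G$ of at most three shears, of size $C\big(\rho^{-d-2}(1+\max_j|w_j|)\big)^p$, such that
\[
\Big|([G]-[\id])(\omega)-\sum_jw_j\,\dd\omega_{(s_j,\mu_j)}(\Xi_{i_j})\Big|\le C\rho\sum_j(1+|w_j|)\,|\omega|_{2,\infty}.
\]
Moreover $G$ depends continuously on $(w_j)$ in $C^1(D)$.
\end{lem}
\begin{proof}
For $y\in\R^d$ set
\[
\lambda_j=\frac{2w_j}{\rho^{d+1}\int\Psi^2},\qquad
\beta_j(y)=\Psi(y)(1+\sin\lambda_jy_1),\qquad
V_j(y)=\beta_j(y)\big(\cos(\lambda_jy_1)\,e_{i_j}+e_n\big).
\]
First apply the shear of direction $e_n$ and profile $\sum_j\rho\,\beta_j((x'-s_j')/\rho)$. Then, for each type $i$, apply the shear of direction $e_i$ and profile
\[
x_n\psi(x_n)\sum_{j:\,i_j=i}\zeta_j(x_1)\cos\big(\lambda_j(x_1-s_{j,1})/\rho\big).
\]
These shears have the announced size and depend continuously on $(w_j)$. Since $0\le\rho\beta_j\le\frac12$, their composition is given on $P$ by
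\[
G(x)=x+\rho\sum_jV_j\big((x'-s_j')/\rho\big).
\]

The terms have disjoint supports, so we may treat one of them and drop the index $j$. Use \eqref{eq:homot} with $F_0=\id$, $F_1=G$ and $y=(x'-s')/\rho$. We have $\partial_tH=\rho V$, $\partial_2H=e_2+e_0+t\partial_2V$, and $\partial_lH=e_l+t\partial_lV$ for $l\ne2$. The vectors $V$ and $\partial_lV$, $l\ge2$, are bounded independently of $\lambda$ and lie in the plane spanned by $e_i$ and $e_n$. Also
\[
V\wedge\partial_1V=\lambda\beta^2\sin(\lambda y_1)\,e_i\wedge e_n .
\]
Splitting $\partial_1H$ into its two terms therefore gives
\[
\partial_tH\wedge\partial_1H\wedge\dots\wedge\partial_dH=\rho\,t\lambda\beta^2\sin(\lambda y_1)\,\Xi_i+O(\rho)
\]
for $y\in[-1,1]^d$, and there is no contribution outside this cube. On the cube, $|H-(s,\mu)|\le C\rho$. Replacing $\dd\omega_H$ by $\dd\omega_{(s,\mu)}$ and dropping the $O(\rho)$ term changes the integral by at most $C(\rho^{d+2}|\lambda|+\rho^{d+1})|\omega|_{2,\infty}$.

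The periodic function $(1+\sin)^2\sin$ has mean $1$. One integration by parts thus gives
\[
\int\lambda\beta^2\sin(\lambda y_1)\,dy=\lambda\int\Psi^2+O(1),
\]
uniformly in $\lambda\in\R$. The coefficient of $\dd\omega_{(s,\mu)}(\Xi_i)$ is $\frac12\rho^{d+1}$ times this quantity, that is, $w+O(\rho^{d+1})$. Since $\rho^{d+1}|\lambda|\le C|w|$, the estimate follows.
\end{proof}

Note that $\Xi_2=\pm e_0\wedge e_2\wedge\dots\wedge e_d\wedge e_n$. By \eqref{eq:dm}, \emph{a coil of type $2$ acts as a pure derivative in the signal variable, with any prescribed weight.}

\subsection{Moving the coils}
We now bring the coils to arbitrary positions and orientations, at the tips of thin fingers.

\begin{lem}\label{lem:move}
Consider an $A$-separated family and signed permutation matrices $L_j$ of determinant $1$. There is a composition $\Phi$ of shears of size $A^C$, whose number is bounded in terms of $n$, such that
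\[
\Phi(s_j)=q_j,\qquad d_{s_j}\Phi=L_j,\qquad |([\Phi]-[\id])(\omega)|\le CA^{-1}|\omega|_{1,\infty}.
\]
\end{lem}
\begin{proof}
Let $r=A^{-3}\le1/(4A)$ and $\Psi_j(x)=\Psi((x'-s_j')/r)$. Put $c_j=(q_{j,2}-\mu_j)/q_{j,n}$, so that $|c_j|\le1$. For each $i>d$, apply the shear of direction $e_i$ and profile $\sum_jq_{j,i}\Psi_j$. Then apply the shear of direction $e_2$ and profile $x_n\psi(x_n)\sum_jc_j\zeta_j(x_1)$. Their composition $\Phi_1$ satisfies
\[
\Phi_1(x)=x+\sum_j\Psi_j(x)(q_j-s_j)\ \text{ on }P,\qquad d_{s_j}\Phi_1=\mathrm{Id}+c_jE_{2n},
\]
where $E_{il}$ are the matrix units. Along $P$, the differential of $\Phi_1$ differs from the inclusion by a map of rank at most one and norm at most $C/r$. Its volume element is therefore at most $C/r$. As $d\ge2$,
\[
|([\Phi_1]-[\id])(\omega)|\le CJr^{d-1}\|\omega\|_\infty\le CA^{-2}\|\omega\|_\infty .
\]

Each of the finitely many signed permutation matrices of determinant $1$ is a product of matrices $\mathrm{Id}\pm E_{il}$ with $i\ne l$. Hence $L_j(\mathrm{Id}-c_jE_{2n})$ is a product of boundedly many factors $\mathrm{Id}+t_jE_{il}$ with $|t_j|\le1$. By inserting factors with $t_j=0$, we may use the same sequence of pairs $(i,l)$ for all $j$. For each pair in this sequence, take the shear of direction $e_i$ and profile
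\[
a(x)=\sum_jt_j\,(x_l-q_{j,l})\,\Psi\big((\hat x-\hat q_j)/r^{d+1}\big),
\]
where the hat deletes the $i$-th coordinate. The terms have disjoint supports, so $|a|\le r^{d+1}$ and $|\nabla a|\le C$. On the support of $a$ we have $x_n>0$ if $i\ne n$, and $x'\in(0,1)^d$ if $i=n$. In both cases $a$ vanishes on $P\setminus D$. This shear fixes each $q_j$ and has differential $\mathrm{Id}+t_jE_{il}$ there.

Let $\Phi_2$ be the composition of these shears and $\Phi=\Phi_2\circ\Phi_1$. The first two conditions hold. Since $\Phi_2$ is $C$-Lipschitz and moves points by at most $Cr^{d+1}$, formula \eqref{eq:homot} gives
\[
|([\Phi]-[\Phi_1])(\omega)|\le Cr^{d+1}r^{-d}|\omega|_{1,\infty}\le CA^{-3}|\omega|_{1,\infty}.\qedhere
\]
\end{proof}

\subsection{Back to the template}
Define
\[
\cA=e_0\wedge\Lambda^d\R^n\ \text{ if }n=d+1,\qquad
\cA=\Lambda^{d+1}\R^{n+1}\ \text{ if }n\ge d+2 .
\]
Let signed permutation matrices $L$ of determinant $1$ act on $\R^{n+1}$ by fixing $e_0$. The vectors $L\Xi_2$ span $e_0\wedge\Lambda^d\R^n$. When $n\ge d+2$, the vector $\Xi_{n-1}$ is congruent modulo that space to $\pm e_2\wedge\dots\wedge e_d\wedge e_{n-1}\wedge e_n$. In both cases $\cA$ therefore has a basis made of vectors $L\Xi_i$, and we fix one.

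\begin{prop}\label{prop:key}
There is a closed cube $Q\subset B\times I$, with sides of positive length parallel to the axes, with the following property. Let $A\ge2$ and $z_1,\dots,z_J\in Q$ with $J\le A$. To every $\xi\in\cA^J$ with $\sum_j|\xi_j|\le A$ one can associate a field supported in $B$, of length at most $C\log A$, whose flow $\phi^\xi$ satisfies
\[
\Big|(\phi^\xi_*S-S)(\omega)-\sum_j\dd\omega_{z_j}(\xi_j)\Big|\le A^{-1}\|\omega\|_{C^2(B\times I)}
\]
for all smooth functional forms $\omega$. For each $\omega$, the map $\xi\mapsto\phi^\xi_*S(\omega)$ is continuous.
\end{prop}
\begin{proof}
We first work in the flat model. Take $J\le A$ points $(q_j,\mu_j)\in Z$, not necessarily distinct, basis vectors $L_j\Xi_{i_j}$, and weights with $\sum_j|w_j|\le A$. We claim that there is a composition $F$ of at most $k=k(n)$ shears of size $A^C$, depending continuously on $(w_j)$ in $C^1(D)$, such that
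\begin{equation}\label{eq:flat}
\Big|([F]-[\id])(\omega)-\sum_jw_j\,\dd\omega_{(q_j,\mu_j)}(L_j\Xi_{i_j})\Big|\le CA^{-1}|\omega|_{2,\infty}.
\end{equation}

Move the $q_j$ one after the other, by at most $A^{-2}$ in each coordinate, to make the family $A^4$-separated. This is possible: each coordinate may be chosen in a subinterval of $[\frac14,\frac12]$ of length $A^{-2}$, and the earlier points exclude a length at most $2(J-1)A^{-4}<A^{-2}$. The sum in \eqref{eq:flat} changes by at most $CA^{-1}|\omega|_{2,\infty}$.

Take $\Phi$ from Lemma \ref{lem:move} and $G$ from Lemma \ref{lem:coil}, and set $F=\Phi\circ G$. Let $\Phi^*\omega$ be the pull-back by $(x,m)\mapsto(\Phi(x),m)$. Then
\begin{gather*}
([F]-[\id])(\omega)=([G]-[\id])(\Phi^*\omega)+([\Phi]-[\id])(\omega),\\
\dd(\Phi^*\omega)_{(s_j,\mu_j)}(\Xi_{i_j})=\dd\omega_{(q_j,\mu_j)}(L_j\Xi_{i_j}).
\end{gather*}
Since $p\ge3$, we also have $|\Phi^*\omega|_{2,\infty}\le A^C|\omega|_{2,\infty}$. Choosing for $\rho$ a sufficiently large fixed power of $1/A$ proves \eqref{eq:flat}. Only $G$ depends on the weights, so the claim holds.

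Since $\dd f\neq0$ at the center of $B$, we can use $f$ as a local coordinate on $X$. After a dilation, this gives a smooth chart $\kappa$ from a neighborhood of $[-k-3,k+3]^n$ into $B$ in which $X$ is $P$, with its orientation, and $f\circ\kappa=m_0+\tau x_2$ on $P$ for some $m_0\in\R$ and $\tau>0$. Put $\hat\kappa(x,m)=(\kappa(x),m_0+\tau m)$ and choose $Q\subset\hat\kappa(Z)$. The differential of $\hat\kappa$ preserves $\cA$.

Pull the $z_j$ and $\xi_j$ back by $\hat\kappa$, and expand each vector in the fixed basis, repeating points as needed. We get at most $CA$ points, with weights that are linear in $\xi$ and of total size at most $CA$. Apply the claim with $C'A$ in place of $A$. Realize $F$ by Lemma \ref{lem:shear}, push the field forward by $\kappa$ and extend it by zero. Its length is multiplied by at most a constant, and its flow satisfies
\[
(\phi^\xi_*S-S)(\omega)=([F]-[\id])(\hat\kappa^*\omega).
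\]
Here $\hat\kappa^*\omega$ may be multiplied by a fixed cut-off supported in $(-k-3,k+3)^{n+1}$ and equal to $1$ on $[-k-2,k+2]^{n+1}$. The product has norm $|\cdot|_{2,\infty}$ at most $C\|\omega\|_{C^2(B\times I)}$. For $C'$ large enough, \eqref{eq:flat} gives the result.
\end{proof}

\section{Density of orbits and matching rates}
\label{sec:rates}
\subsection{Extrapolation from a small cube}
Proposition \ref{prop:key} only acts on the small cube $Q$. With Gaussian kernels this is enough. Translate coordinates so that $Q=[0,a_0]^{n+1}$. Fix $b_0\ge2$ such that $(X\cup B)\times I\subset[-b_0,b_0]^{n+1}$. For $b\ge b_0$, put
\[
\Delta_b=[-b_0,b_0]^n\times[-b,b].
\]
Let $(z_j)$ be the grid $\{0,a_0/N,\dots,a_0\}^{n+1}$. Let $\Pi_Nh=\sum_jh(z_j)\,l_j$ be Lagrange interpolation on this grid, of degree $N$ in each variable.

In one variable, for $|t|\le b$, the absolute values of the Lagrange polynomials have sum at most
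\[
\frac{(a_0+b)^N}{(a_0/N)^N}\sum_{j=0}^N\frac1{j!\,(N-j)!}\le\Big(\frac{2e(a_0+b)}{a_0}\Big)^N .
\]
Only one side of $\Delta_b$ depends on $b$, so
\begin{equation}\label{eq:lebesgue}
\sum_j|l_j|\le(Cb)^N\quad\text{on }\Delta_b .
\end{equation}

Let $\|\omega\|_W\le1$, and let $\omega_N$ be the Taylor polynomial of $\omega$ at $0$ of total degree $N$. By \eqref{eq:entire}, $|\omega|\le e^N$ on the complex ball of radius $\sqrt N$. By Cauchy's inequalities, the homogeneous part of degree $l$ is at most $e^N(|z|/\sqrt N)^l$. We sum over $l>N$ and apply Cauchy's inequalities again for the first derivatives. For $N\ge Cb^2$ this gives
\begin{equation}\label{eq:taylor}
\|\omega-\omega_N\|_{C^1(\Delta_b)}\le(Cb/\sqrt N)^N .
\end{equation}

\begin{prop}\label{prop:extra}
Assume (H) and fix $M_0>0$. There is $C_0\ge1$, depending also on $b_0$ and $M_0$, with the following property. Let $b\ge b_0$, and let $T$ be an fcurrent supported in $\Delta_b$, of mass at most $M_0$, with $\overline T=C_X$. Then
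\begin{equation}\label{eq:extra}
\cE_T(C_0N\log N)\le(C_0b/\sqrt N)^N\qquad\text{for all integers }N\ge C_0b^2 .
\end{equation}
In particular, with a constant independent of $b$ and $T$,
\begin{equation}\label{eq:extrab}
\cE_T(Cb^2\log b)\le e^{-b^2}.
\end{equation}
\end{prop}
\begin{proof}
The fcurrent $T-S$ vanishes on forms independent of $m$, and
\[
\omega_{(x,m)}=\omega_{(x,0)}+\int_0^m\partial_m\omega_{(x,t)}\,dt .
\]
Hence $(T-S)(\omega)=\nu(\partial_m\omega)$ for a $\Lambda^d\R^n$-valued measure $\nu$ on $\Delta_b$ of mass at most $Cb$. Put $\xi_j=e_0\wedge\int l_j\,d\nu\in\cA$. By \eqref{eq:dm},
\[
\sum_j\dd\omega_{z_j}(\xi_j)=\nu(\Pi_N\partial_m\omega).
\]

Let $\|\omega\|_W\le1$. The operator $\Pi_N$ reproduces $\partial_m\omega_N$. Using \eqref{eq:taylor} on $\Delta_b$ and on $\Delta_{b_0}\supset Q$, together with \eqref{eq:lebesgue}, we get on $\Delta_b$
\[
|\partial_m\omega-\Pi_N\partial_m\omega|\le(Cb/\sqrt N)^N+(Cb)^N(C/\sqrt N)^N .
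\]
For $N\ge C_0b^2$, both the number of nodes and $\sum_j|\xi_j|\le Cb\,(Cb)^N$ are at most $A=N^N$. Proposition \ref{prop:key} then gives a flow $\phi$ of length at most $CN\log N$ with
\[
\|\phi_*S-T\|_{W'}\le CN^{-N}+Cb\,(Cb/\sqrt N)^N .
\]
As $b\le2^N$, this proves \eqref{eq:extra}. Taking $N=\lceil(eC_0b)^2\rceil$ gives \eqref{eq:extrab}.
\end{proof}

\subsection{Arbitrary targets}
The condition $\overline T=C_X$ can be dropped, because constants do not belong to $W_f$. The price is a much slower rate.

\begin{theo}\label{th:general}
Assume (H) and let $T$ be a compactly supported fcurrent. For all large $R$,
\[
\cE_T(R)\le C\Big(\frac{\log R}{R}\Big)^{1/4}.
\]
If moreover
\begin{equation}\label{eq:far}
\inf_{u\in\chi^1}\|C_{\phi^u(X)}-\overline T\|_{W_g'}>0,
\end{equation}
then $\cE_T(R)\ge c\,(\log R/R)^{1/4}$ for all large $R$.
\end{theo}
\begin{proof}
Choose $b_0$ so that $T$ is supported in $\Delta_{b_0}$. We hide the geometric mismatch by spreading it along the signal axis, an effect akin to the one in \cite[\S9.1]{CCT}. Let $\sigma_b$ be the uniform probability measure on $[0,b]$, and put
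\[
T'=T+(C_X-\overline T)\otimes\sigma_b .
\]
This fcurrent is supported in $\Delta_b$, has mass bounded independently of $b$, and has underlying current $C_X$. Furthermore
\[
\|\sigma_b\|_{W_f'}^2=b^{-2}\iint_{[0,b]^2}K_f\le\sqrt{2\pi}/b ,
\]
so $\|T'-T\|_{W'}\le Cb^{-1/2}$. By \eqref{eq:extrab}, $\cE_T(Cb^2\log b)\le e^{-b^2}+Cb^{-1/2}$. The choice $b=c\sqrt{R/\log R}$ proves the upper bound.

For the lower bound we approximate the constant $1$ by
\[
\mathbf 1_N(m)=e^{-m^2/2}\sum_{j=0}^N\frac{(m^2/2)^j}{j!}.
\]
The basis \eqref{eq:basis} and Taylor's formula for the exponential give
\[
\|\mathbf 1_N\|_{W_f}^2=\sum_{j=0}^N\binom{2j}{j}4^{-j}\le C\sqrt N,\qquad
0\le1-\mathbf 1_N(m)\le\frac{(m^2/2)^{N+1}}{(N+1)!}.
\]
For large $N$, the last quantity is at most $N^{-N/2}$ when $|m|\le b_0$. Let $\phi$ be the flow of a field of length at most $R$. Write $\eta=\mathbf 1_N\eta+(1-\mathbf 1_N)\eta$ for $\eta\in W_g$, and use \eqref{eq:mass} on the second term. We obtain, for all large $N$,
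\begin{equation}\label{eq:blind}
\|C_{\phi(X)}-\overline T\|_{W_g'}\le CN^{1/4}\|\phi_*S-T\|_{W'}+Ce^{dR}N^{-N/2}.
\end{equation}
For $N=\lceil4dR/\log R\rceil$, the last term tends to $0$ as $R\to\infty$. Then \eqref{eq:far} forces $\|\phi_*S-T\|_{W'}\ge cN^{-1/4}$.
\end{proof}

Here are two cases where \eqref{eq:far} holds, with $X$ without boundary and $T=C_{(Y,g)}$ for a bounded signal $g$.

In the first, $Y$ is a compact oriented smooth $d$-submanifold with non-empty boundary. Choose a $(d-1)$-form $\alpha$, whose coefficients are finite sums of Gaussians $e^{-|x-y|^2/2}$, such that $\int_{\partial Y}\alpha\neq0$. Then $\dd\alpha\in W_g$ has integral zero on every $\phi(X)$ but not on $Y$.

In the second, $d=n-1$ and $Y$ is $X$ with the opposite orientation. Up to a global sign, $X$ is the oriented boundary of a bounded domain. Lemma \ref{lem:div} gives $\eta\in W_g$ with $\dd\eta=e^{-|x|^2/2}dx$. By Stokes' formula, $C_{\phi(X)}(\eta)>0>C_Y(\eta)$ for every flow $\phi$.

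\begin{theo}\label{th:dense}
The orbit of $S$ is dense in $W'$ if and only if (H) holds. In that case, the flows of fields supported in $B$ already give a dense subset of $W'$.
\end{theo}
\begin{proof}
Necessity is Proposition \ref{prop:obstr}. Conversely, finite sums of Dirac fcurrents are dense in $W'$. The proof of Theorem \ref{th:general} approaches each of them using fields supported in $B$.
\end{proof}

\subsection{Changing the signal on a fixed support}
We turn to the situation of \cite[Proposition 3]{CT}, where only the signal differs.

\begin{theo}\label{th:signal}
Assume (H). Let $g:X\to\R$ be bounded and measurable, and let $T=C_{(X,g)}$. For all large $R$:
\begin{enumerate}
\item[(a)] $\cE_T(R)\le e^{-cR}$;
\item[(b)] if $d\le n-2$, then $\cE_T(R)\le e^{-cR\log R}$.
\end{enumerate}
Suppose in addition that $g\notin I$ on a set of positive measure. Then, for all large $R$:
\begin{enumerate}
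\item[(c)] $\cE_T(R)\ge e^{-CR\log R}$;
\item[(d)] if $d=n-1$ and $X$ is an ellipsoid, then $\cE_T(R)\ge e^{-CR}$.
\end{enumerate}
\end{theo}
\begin{proof}
(a) Choose $b_0$ so that $T$ is supported in $\Delta=\Delta_{b_0}$. Apply \eqref{eq:extra} with $b=b_0$ and the largest $N$ such that $C_0N\log N\le R$.

\medskip
(b) We match all moments up to degree $N$ exactly, with length $O(N)$. Let $\mathcal P$ be the space of functional forms whose coefficients are polynomials of total degree at most $N$. Identifying multivectors with covectors, let $\mathcal V$ be the image of $\mathcal P$ under $\omega\mapsto(\dd\omega_{z_j})_j$. Since $d\le n-2$, we have $\mathcal V\subset\cA^J$, where $J=(N+1)^{n+1}$. Give $\mathcal V$ its Euclidean norm and write $|\omega|_*$ for the norm of the image of $\omega$.

As $\dd\omega=\Pi_N\dd\omega$ on $\mathcal P$, the kernel $\mathcal Z$ of this map consists of the closed forms independent of $m$. Both $T-S$ and $\phi^\xi_*S-S$ vanish on $\mathcal Z$. For the latter this follows from Stokes' formula, because such forms are exact and $\phi^\xi$ fixes $\partial X$.

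Any linear form $\ell$ on $\mathcal P$ vanishing on $\mathcal Z$ can be written $\ell(\omega)=\sum_j\dd\omega_{z_j}(v_j)$ for a unique $v=v(\ell)\in\mathcal V$. We claim that
\begin{equation}\label{eq:rep}
|v(\ell)|\le C^N\sup\big\{|\ell(\omega)|:\ \omega\in\mathcal P,\ \|\omega\|_{C^2(\Delta)}\le1\big\}.
\end{equation}
Indeed, \eqref{eq:lebesgue} and Markov's inequality give $\|\dd\omega\|_{C^2(\Delta)}\le C^N|\omega|_*$. Put
\[
\tilde\omega_{(x,m)}=\int_0^1t^d\,\iota_x(\dd_x\omega)_{(tx,0)}\,dt+\int_0^m\partial_m\omega_{(x,t)}\,dt .
\]
The first term is the primitive of $\dd_x\omega_{(\cdot,0)}$ given by Poincar\'e's lemma. Thus $\tilde\omega\in\mathcal P$, $\tilde\omega-\omega\in\mathcal Z$ and $\|\tilde\omega\|_{C^2(\Delta)}\le C^N|\omega|_*$. Since $|v(\ell)|=\sup\{\ell(\omega):|\omega|_*\le1\}$, this proves \eqref{eq:rep}.

Let $\xi^*=v(T-S)$, so that $|\xi^*|\le C^N$. Take $A=C_1^N$ with $C_1$ a large constant. Then Proposition \ref{prop:key} applies to every $\xi$ in the closed unit ball of $\mathcal V$ centered at $\xi^*$. The map $\Gamma(\xi)=v(\phi^\xi_*S-S)$ is continuous on this ball, and \eqref{eq:rep} gives
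\[
|\Gamma(\xi)-\xi|\le C^N/A\le1 .
\]
By Brouwer's theorem, $\xi\mapsto\xi^*+\xi-\Gamma(\xi)$ has a fixed point in the ball. The corresponding flow $\phi$ has length at most $CN$ and satisfies $\phi_*S=T$ on $\mathcal P$.

Both fcurrents are supported in $\Delta$. For $\|\omega\|_W\le1$, estimates \eqref{eq:mass} and \eqref{eq:taylor} now give
\[
|(\phi_*S-T)(\omega)|=|(\phi_*S-T)(\omega-\omega_N)|\le e^{CN}(C/\sqrt N)^N .
\]
Taking $N=\lfloor cR\rfloor$ proves (b).

\medskip
(c) Translate the signal so that $I=[-r,r]$. There is $r'>r$ such that $|g|\ge r'$ on a set of positive measure. Fix a form $\eta$, whose coefficients are finite sums of Gaussians $e^{-|x-y|^2/2}$, that restricts to a positive volume form on $X$. It exists because such sums are dense in $C_0$. Let $h(m)=m^{2N}e^{-m^2/2}$, of norm $\sqrt{(2N)!}$. For a flow $\phi$ of length at most $R$, positivity and \eqref{eq:mass} give
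\begin{equation}\label{eq:test}
T(h\eta)\ge c\,r'^{\,2N},\qquad |\phi_*S(h\eta)|\le Ce^{dR}r^{2N}.
\end{equation}
For $N=\lceil C'R\rceil$ with $C'$ large, the second bound is at most half the first. Hence
\[
\cE_T(R)\ge c\,r'^{\,2N}/\sqrt{(2N)!}\ge e^{-CR\log R}.
\]

\medskip
(d) Keep $\eta$ and $h$ from (c), but now fix the exponent in $h$ once and for all. By the first inequality in \eqref{eq:test}, we can choose it so that
\[
c_0:=T(h\eta)-\big(\sup_Ih\big)\int_X\eta>0 .
\]
Up to a global sign, $X$ is the oriented boundary of the solid ellipsoid $\Omega=\{\varrho>0\}$, where $\varrho$ is a quadratic polynomial. Let $\phi$ be a flow of length at most $R$. Denote by $\Sigma$ the symmetric difference of $\Omega$ and $\phi(\Omega)$, and put
\[
\varepsilon=\|\phi_*S-T\|_{W'},\qquad\delta=\|C_{\phi(X)}-C_X\|_{W_g'},\qquad d\gamma=e^{-|x|^2/2}dx .
\]

We first show that $\Sigma$ is small. Lemma \ref{lem:div} and Stokes' formula give
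\[
\int_\Sigma|\varrho|\,d\gamma=\int_\Omega\varrho\,d\gamma-\int_{\phi(\Omega)}\varrho\,d\gamma\le C\delta .
\]
We have $|\eta|+|\dd\eta|\le Ce^{C|x|}e^{-|x|^2/2}$. By H\"older's inequality,
\[
\int_\Sigma(|\eta|+|\dd\eta|)\,dx\le C\Big(\int_\Sigma|\varrho|\,d\gamma\Big)^{1/3}\Big(\int_{\R^n}\frac{e^{3C|x|/2}}{|\varrho|^{1/2}}\,d\gamma\Big)^{2/3}\le C\delta^{1/3}.
\]
The last integral is finite because $\nabla\varrho\ne0$ on $X$ and $|\varrho|\to\infty$ at infinity.

Now extend $f$ to a Lipschitz map $\tilde f:\R^n\to I$, and put $F=h\circ\tilde f\circ\phi^{-1}$. This function is $Ce^R$-Lipschitz, with values in $[0,\sup_Ih]$. Stokes' formula on $\Omega$ and $\phi(\Omega)$ gives
\[
\phi_*S(h\eta)=\int_{\phi(X)}F\eta\le\int_XF\eta+\int_\Sigma|\dd(F\eta)|\le T(h\eta)-c_0+Ce^R\delta^{1/3}.
\]
Combining this with \eqref{eq:blind} for $N=\lceil R\rceil$, we find
\[
c_0\le C\varepsilon+Ce^R\big(R^{1/4}\varepsilon+e^{dR}R^{-R/2}\big)^{1/3}.
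\]
For large $R$ this is impossible when $\varepsilon\le e^{-4R}$.
\end{proof}

Parts (c) and (d) are what remains of the converse discussed in the introduction. \emph{New signal values keep the target away from the deformations of length at most $R$, but only by a margin that is at most exponentially small in $R$.}

\subsection{The cost of a change of contrast}
The estimate of \cite[Proposition 4]{CT} has one term for a deformation of space and one for a change of contrast. Our last theorem says how much of the former is needed to imitate a translation of the signal.

\begin{theo}\label{th:shift}
Assume (H) and let $T_b=C_{(X,f+b)}$. There are $c,C>0$ such that, for all large $b$,
\[
\cE_{T_b}(Cb^2\log b)\le e^{-b^2}
\qquad\text{and}\qquad
\cE_{T_b}(cb^2\log b)\ge\|S\|_{W'}-C/b .
\]
\end{theo}
\begin{proof}
For large $b$, the fcurrent $T_b$ is supported in $\Delta_{2b}$. It has mass $\mathrm{Vol}(X)$ and underlying current $C_X$. The first bound is therefore a case of \eqref{eq:extrab}.

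Let $\pi$ be the orthogonal projection of $W$ onto the closed span of the basis forms \eqref{eq:basis} whose degree in $m$ is at least $b^2/2$. For a Dirac fcurrent,
\[
\|\delta_{(x,m)}^v\circ\pi\|_{W'}^2=|v|^2\,\Pr\big(\mathrm{Poisson}(m^2)\ge b^2/2\big),
\]
and the same formula holds for $1-\pi$ with the complementary event. For $m\in I$, this probability is at most $m^{2l}/l!$ with $l=\lceil b^2/2\rceil$, hence at most $e^{-2c_1b^2\log b}$ for some $c_1>0$. For $m\in I+b$, the complementary probability is at most $C/b^2$ by Chebyshev's inequality. If $\phi$ has length at most $R$, then \eqref{eq:mass} gives
\begin{align*}
\|\phi_*S-T_b\|_{W'}&\ge\|T_b\circ\pi\|_{W'}-\|(\phi_*S)\circ\pi\|_{W'}\\
&\ge\|T_b\|_{W'}-C/b-Ce^{dR-c_1b^2\log b}.
\end{align*}
By translation invariance, $\|T_b\|_{W'}=\|S\|_{W'}$. It remains to take $c=c_1/(2d)$.
\end{proof}

Since $W$ is dense in $C_0$, we have $\|S\|_{W'}>0$. Below the threshold, no deformation does asymptotically better than the zero fcurrent. Above it, the match is almost exact.

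\section{Consequences for large deformation matching}
\label{sec:lddmm}
In LDDMM, the cost of a deformation is the energy $\int_0^1\|u_t\|_V^2\,dt$ for a Hilbert space $V$ of vector fields.

\begin{cor}
Assume (H), and define orbit and residual using $u\in L^2([0,1],V)$ and the constraint $\int_0^1\|u_t\|_V^2\,dt\le R^2$.
\begin{enumerate}
\item[(a)] If $V=H^s(\R^n,\R^n)$ with $s>n/2+1$, the orbit is dense and all the bounds of Theorems \ref{th:general}, \ref{th:signal} and \ref{th:shift} hold.
\item[(b)] If $V$ is the RKHS of a Gaussian kernel, as in \cite{CT}, the orbit is dense and the lower bounds of these theorems hold.
\end{enumerate}
\end{cor}
\begin{proof}
In both cases $V$ embeds continuously in $C^1_0$. The constraint implies $\|u\|_{\chi^1}\le CR$, which gives the lower bounds.

For (a), take $p\ge s$. Fields supported in $B$ satisfy $\|v\|_V\le C|v|_{p,\infty}$. After reparametrization at constant speed, the energy is the square of the length measured in $V$.

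For (b), note that our fields are smooth in space and piecewise constant in time, and that $V$ is dense in $C_0^1$. They are therefore limits in $\chi^1$ of elements of $L^2([0,1],V)$. By Gronwall's lemma the flows converge in $C^1$ on $X$, so the transported fcurrents converge in $W'$.
\end{proof}

Consider a minimizer of $\int_0^1\|u_t\|_V^2\,dt+\lambda\|\phi^u_*S-T\|_{W'}^2$. For every $R$, its squared residual is at most $R^2/\lambda+\cE_T(R)^2$. In both cases of the corollary, the residual thus tends to zero as $\lambda\to\infty$, whatever the target. In case (a), for a target as in Theorem \ref{th:signal}, it is $O(\lambda^{-1/2}\log\lambda)$. A vanishing residual is therefore no evidence that the target carries the template's signal.

This behavior depends on the signal kernel. Suppose that $W_f$ contains $C_c^\infty(\R)$, as it does for Mat\'ern kernels, and that $g\notin I$ on a set of positive measure. In the proof of Theorem \ref{th:signal}(c), we can then take $h\ge0$ vanishing on $I$ with $T(h\eta)>0$. Since $\phi_*S(h\eta)=0$ for all $\phi$, the target $C_{(X,g)}$ stays at a positive distance from the whole orbit.

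\section{Conclusion and outlook}
Under (H), the Gaussian norm on functional currents does not separate the orbit of a smooth template from any target. It separates them only at bounded deformation length, and we have found the order of this separation in the cases listed in the introduction. These results are asymptotic. The deformations we build oscillate at very fine scales, and we do not claim that a descent algorithm on a fixed mesh will find them.

Two questions remain open. For hypersurfaces other than ellipsoids, Theorem \ref{th:signal} leaves a factor $\log R$ in the exponent, and it would be interesting to know which property of the support decides the rate. For a Gaussian space $V$ we have density and lower bounds but no upper rate, because compactly supported shears are not available there.

\appendix
\section{The Gaussian reproducing kernel Hilbert space}
\label{app}
Let $\mathcal H$ be the RKHS of $e^{-|z-z'|^2/2}$ on $\R^k$. Each of the spaces $W_f$, $W_g$, $W$ is a finite orthogonal sum of copies of such a space. We use two known descriptions of it. The functions
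\begin{equation}\label{eq:basis}
z^\alpha e^{-|z|^2/2}/\sqrt{\alpha!},\qquad\alpha\in\mathbb N^k,
\end{equation}
form an orthonormal basis \cite{SHS}. Also, $\mathcal H$ consists of the continuous $h\in L^2$ for which $\int|\hat h(y)|^2e^{|y|^2/2}dy$ is finite, and this integral is a constant multiple of $\|h\|_{\mathcal H}^2$ \cite[Theorem 10.12]{Wendland}.

The first description and the Cauchy--Schwarz inequality show that $h$ extends to an entire function with
\begin{equation}\label{eq:entire}
|h(z)|\le e^{|z|^2}\|h\|_{\mathcal H},\qquad z\in\mathbb C^k .
\end{equation}
The second shows that $\mathcal H$ embeds continuously in $C_0^l$ for every $l$. The embedding has dense range, as one sees by truncating the Fourier transform of a test function. Finite linear combinations of translates of the kernel, which we call finite sums of Gaussians, are dense in $\mathcal H$ and hence in $C_0^l$. Their derivatives belong to $\mathcal H$.

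\begin{lem}\label{lem:div}
Let $n\ge3$ and $d=n-1$. For every real polynomial $\varrho$ there is $\eta\in W_g$ such that $\dd\eta=\varrho(x)e^{-|x|^2/2}dx$.
\end{lem}
\begin{proof}
Let $h=\varrho\,e^{-|x|^2/2}$. Define a real vector field $v$ by $\hat v(y)=-iy\,\hat h(y)/|y|^2$, so that $\operatorname{div}v=h$. The function $\hat h$ is a polynomial times $e^{-|y|^2/2}$, and $|y|^{-2}$ is locally integrable because $n\ge3$. Hence the components of $v$ belong to $\mathcal H$, and we take $\eta=\iota_v\,dx$.
\end{proof}

\end{document}
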